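# A Short Proof of the Limit Theorem for the Best Constant Re-Balanced Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frahm (2020) showed that the scaled estimation error of the best constant re-balanced portfolio converges in distribution to the maximizer of a random quadratic function over a tangent cone. His proof invokes Geyer's theorem on constrained M-estimators. We give a short, self-contained proof that uses the first-order condition of the sample problem and an identity familiar from empirical likelihood. As in the original theorem, no asset is redundant, and the price relatives divided by the optimal gross return have mean one, finite second moments, and a central limit theorem. The optimum may lie on the boundary of the simplex. Apart from this, we need only identically distributed observations and a pointwise weak law of large numbers for the log-returns. The original assumption of stochastic equicontinuity is not needed.

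**Keywords:** Best constant re-balanced portfolio, empirical likelihood, log-optimal portfolio, tangent cone.

**JEL Subject Classification:** C13, G11

## 1. Motivation

The log-optimal portfolio (LOP), which goes back to Kelly (1956), maximizes the expected log-return. Its sample counterpart is the best constant re-balanced portfolio (BCRP). Vajda and Österreicher (1993) studied consistent estimation of the LOP from independent observations. The central result of Frahm (2020), his Theorem 7, gives the asymptotic distribution of the BCRP. It allows for serial dependence and for optimal weights that are zero.

Frahm proves consistency, expands the expected log-return to second order, assumes that a remainder process is stochastically equicontinuous, and then applies Theorem 4.4 of Geyer (1994). That theorem, which continues the work of Chernoff (1954) and Self and Liang (1987), carries the main burden. The usual shortcut for concave criteria is the convexity method of Hjort and Pollard (1993). Brunel (2025) develops such a method for constrained problems with independent observations. All these approaches approximate a random *function* and then transfer the approximation to its maximizer.

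For the BCRP we can work with the maximizer directly, because it is the *exact* solution of a quadratic problem whose matrix is a re-weighted sample moment. This has three consequences:

(i) Frahm's Theorem 7 follows from the first-order condition and two elementary lemmas. His assumptions imply ours, which are **C1**–**C5** below.

(ii) Neither a preliminary consistency theorem nor stochastic equicontinuity is required.

(iii) A few more lines give his Corollary 1 on terminal wealth and, under the corresponding conditions **D1**–**D3**, his Theorem 12 on the mean-variance estimator.

The closest earlier argument is Owen's (1990) analysis of the Lagrange multiplier in empirical likelihood. The identity behind Eq. 3 and the bound in Eq. 5 are adapted from it. Hjort et al. (2009) isolate the conditions on which Owen's theorem rests, and these correspond to **C5** and the conclusions of Lemma 2. El Barmi (1996) treats empirical likelihood under inequality constraints. Wang et al. (2026) use the link between empirical likelihood and the best wealth in hindsight for a scalar bet. Lemma 1 is standard convex geometry, and the idea of deriving limit laws from perturbed optimality conditions is known from stochastic programming (King and Rockafellar, 1993). The contribution of this work is to combine these ideas into a direct proof under Frahm's hypotheses, which include neither ergodicity nor a law of large numbers for second moments.

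Section 2 states the assumptions and Section 3 treats the limiting quadratic problem. The main proof is in Section 4. Section 5 covers the mean-variance estimator, Section 6 compares the proof with the known ones, and Section 7 concludes.

## 2. Basic Assumptions and Notation

Vectors are columns, $\mathbf 1$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm or the associated operator norm. We write "$\rightsquigarrow$" for convergence in distribution and use $o_{\mathrm p}$ and $O_{\mathrm p}$ in the usual sense.

There are $d\ge 2$ assets, one of which may be riskless. Their price relatives on Day $t$ form a random vector $X_t\in(0,\infty)^d$, and we put $X:=X_1$. For $w$ in the simplex $\mathcal S:=\{w\in\mathbb R^d: w\ge\mathbf 0,\ \mathbf 1'w=1\}$, let

$$M(w):=\mathbf E(\log w'X)\qquad\text{and}\qquad M_n(w):=\frac1n\sum_{t=1}^n\log w'X_t .$$

The LOP $w^*$ maximizes $M$ over $\mathcal S$, and the BCRP $w_n^*$ is any measurable maximizer of $M_n$ over $\mathcal S$. Define

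$$Z_t:=\frac{X_t}{w^{*\prime}X_t},\qquad Z:=Z_1,\qquad Y_n:=\frac1{\sqrt n}\sum_{t=1}^n(Z_t-\mathbf 1),$$

and note that $w^{*\prime}Z_t=1$. Our assumptions are these:

**C1.** The vectors $X_1,X_2,\dots$ are identically distributed.

**C2.** For each $w\in\mathcal S$, $\log w'X$ is integrable and $M_n(w)=M(w)+o_{\mathrm p}(1)$.

**C3.** $\mathbb P(z'X=0)<1$ for each $z\ne\mathbf 0$.

**C4.** $\mathbf E(Z)=\mathbf 1$ and $\mathbf E(\|Z\|^2)<\infty$.

**C5.** $Y_n\rightsquigarrow Y\sim\mathcal N(\mathbf 0,A)$.

In the numbering of Frahm (2020), **C1** follows from **A1**, and **C2** follows from **A2** and **A7**. Further, **C3** is **A3** and **C5** is **A10**. Finally, **C4** combines **A8** with the standing assumption of his Section 4.2.2, by which all assets whose component of $\mathbf E(Z)$ is below 1 have been removed beforehand. This does not exclude zero weights in $w^*$. His assumptions **A4**–**A6** and **A9** are not used.

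By **C3** and **C4**, the matrix $H:=\mathbf E(ZZ')$ is finite and positive definite.

## 3. The Limiting Quadratic Problem

For $v\in\mathcal S$, the sets $\tau(\mathcal S-v)$ increase, as $\tau\to\infty$, to the closed convex cone

$$\mathcal T_{\mathcal S}(v)=\big\{z\in\mathbb R^d:\ \mathbf 1'z=0,\ \ z_i\ge0\text{ whenever }v_i=0\big\},$$

which is the tangent cone of $\mathcal S$ at $v$. Let $Q$ be a symmetric matrix such that, for some $\lambda>0$, we have $z'Qz\ge\lambda\|z\|^2$ whenever $\mathbf 1'z=0$. Define

$$\pi(y):=\arg\max_{z\in\mathcal T_{\mathcal S}(v)}\ z'y-\frac12z'Qz,\qquad y\in\mathbb R^d .$$

On the cone, the objective function is strictly concave and tends to $-\infty$ as $\|z\|\to\infty$. Hence, $\pi(y)$ exists and is the only $p\in\mathcal T_{\mathcal S}(v)$ that satisfies the first-order condition

$$(z-p)'(y-Qp)\le0,\qquad\forall\,z\in\mathcal T_{\mathcal S}(v).\tag{1}$$

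**Lemma 1.** *The map $\pi$ is Lipschitz continuous. Moreover, let $w\in\mathcal S$ be such that $w_i>0$ whenever $v_i>0$, and put $\zeta=\sqrt n\,(w-v)$. If*

$$(x-w)'(y-Q\zeta)\le0,\qquad\forall\,x\in\mathcal S,\tag{2}$$

*then $\zeta=\pi(y)$.*

Proof: Let $p=\pi(y)$ and $\tilde p=\pi(\tilde y)$. Insert each point into the condition (1) of the other and add the two inequalities. This gives

$$\lambda\|p-\tilde p\|^2\le(p-\tilde p)'Q(p-\tilde p)\le(p-\tilde p)'(y-\tilde y),$$

and so $\|p-\tilde p\|\le\|y-\tilde y\|/\lambda$.

For the second claim, note that $\zeta\in\mathcal T_{\mathcal S}(v)$. Take any $z\in\mathcal T_{\mathcal S}(v)$ and put $x=w+s(z-\zeta)/\sqrt n$ with $0<s<1$, so that $\mathbf 1'x=1$. If $v_i=0$, then $x_i=(1-s)w_i+sz_i/\sqrt n\ge0$. If $v_i>0$, then $x_i>0$ for small $s$. Thus, $x\in\mathcal S$ for small $s$, and Eq. 2 yields Eq. 1 with $p=\zeta$. Q.E.D.

## 4. The Best Constant Re-Balanced Portfolio

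### 4.1. Sample Moments

Consider the quantities

$$m_n:=\frac1{\sqrt n}\max_{t\le n}\|Z_t\|\qquad\text{and}\qquad G_n:=\frac1n\sum_{t=1}^nZ_tZ_t' .$$

For a stationary ergodic process, the second statement below is simply the law of large numbers. Since ergodicity is not assumed, we deduce it from **C2**.

**Lemma 2.** *Under **C1**–**C5**, $m_n=o_{\mathrm p}(1)$ and $G_n=H+o_{\mathrm p}(1)$.*

Proof: For each $\varepsilon>0$, **C1** and **C4** give

$$\mathbb P(m_n>\varepsilon)\le n\,\mathbb P\big(\|Z\|>\varepsilon\sqrt n\big)\le\varepsilon^{-2}\,\mathbf E\big(\|Z\|^2\,1_{\{\|Z\|>\varepsilon\sqrt n\}}\big)\to0 .$$

Let $\mathcal L$ be the linear space of integrable variables $f(X)$ for which $\frac1n\sum_{t=1}^nf(X_t)\to\mathbf E f(X)$ in probability. It is closed in $L^1$ because, by **C1**, replacing $f$ with $g$ changes each average by at most $\mathbf E|f(X)-g(X)|$ in $L^1$. It contains the constants and, by **C5** and **C2**, also $w'Z$ and $\log w'Z=\log w'X-\log w^{*\prime}X$ for all $w\in\mathcal S$.

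Fix $w\in\mathcal S$ and put $U=w'Z-1>-1$. For $0<s\le\frac12$ we have $1+sU=\big((1-s)w^*+sw\big)'Z$, and so $\mathcal L$ contains

$$\frac{sU-\log(1+sU)}{s^2}=U^2\int_0^1\frac{r}{1+rsU}\,dr .$$

This variable lies between $0$ and $U^2$ and tends to $U^2/2$ as $s\searrow0$. By dominated convergence, $U^2\in\mathcal L$ and hence $(w'Z)^2=1+2U+U^2\in\mathcal L$. That is, $w'G_nw=w'Hw+o_{\mathrm p}(1)$. The vertices of $\mathcal S$ give the diagonal entries of $G_n$, and the midpoints of its edges then give the others. Q.E.D.

### 4.2. Asymptotic Distribution

In this section, $\pi$ is the map of Section 3 with $v=w^*$ and $Q=H$. The following result contains Theorem 7 of Frahm (2020).

**Theorem 1.** *Under **C1**–**C5**, $\sqrt n\,(w_n^*-w^*)=\pi(Y_n)+o_{\mathrm p}(1)$. In particular,*

$$\sqrt n\,(w_n^*-w^*)\rightsquigarrow\zeta^*:=\arg\max_{\zeta\in\mathcal T_{\mathcal S}(w^*)}\ \zeta'Y-\frac12\,\zeta'\,\mathbf E\left(\frac{XX'}{(w^{*\prime}X)^2}\right)\zeta,\qquad Y\sim\mathcal N(\mathbf 0,A).$$

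Proof: Put $\zeta_n=\sqrt n\,(w_n^*-w^*)$ and $u_t=(w_n^*-w^*)'Z_t$ for $t\le n$. Then $1+u_t=w_n^{*\prime}Z_t>0$ and $|u_t|\le\delta_n:=m_n\|\zeta_n\|$. The gradient of $M_n$ at $w_n^*$ is $\frac1n\sum_{t=1}^nZ_t/(1+u_t)$. From $\frac1{1+u}=1-\frac u{1+u}$ we obtain the exact identity

$$\sqrt n\,\big(\nabla M_n(w_n^*)-\mathbf 1\big)=Y_n-H_n\zeta_n,\qquad H_n:=\frac1n\sum_{t=1}^n\frac{Z_tZ_t'}{1+u_t}.\tag{3}$$

Since $w_n^*$ maximizes $M_n$ over $\mathcal S$ and $(x-w_n^*)'\mathbf 1=0$ for $x\in\mathcal S$, it follows that

$$(x-w_n^*)'(Y_n-H_n\zeta_n)\le0,\qquad\forall\,x\in\mathcal S.\tag{4}$$

First take $x=w^*$, which gives $\zeta_n'H_n\zeta_n\le\zeta_n'Y_n$. If $\lambda_n$ denotes the smallest eigenvalue of $G_n$, then

$$\lambda_n\|\zeta_n\|^2\le\zeta_n'G_n\zeta_n\le(1+\delta_n)\,\zeta_n'H_n\zeta_n\le\big(1+m_n\|\zeta_n\|\big)\|\zeta_n\|\,\|Y_n\|,$$

and therefore

$$\big(\lambda_n-m_n\|Y_n\|\big)\,\|\zeta_n\|\le\|Y_n\|.\tag{5}$$

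By **C5**, $Y_n=O_{\mathrm p}(1)$. By Lemma 2, the factor in parentheses thus converges in probability to the smallest eigenvalue of $H$, which is positive. Hence, $\zeta_n=O_{\mathrm p}(1)$ and $\delta_n=o_{\mathrm p}(1)$. Whenever $\delta_n<1$, we have $\|H_n-G_n\|\le\frac{\delta_n}{1-\delta_n}\operatorname{tr}G_n$. This means that $H_n=H+o_{\mathrm p}(1)$ and

$$y_n:=Y_n+(H-H_n)\zeta_n=Y_n+o_{\mathrm p}(1).$$

Now, Eq. 4 is precisely Eq. 2 with $w=w_n^*$ and $y=y_n$. Since $w_n^*-w^*=o_{\mathrm p}(1)$, with probability tending to 1 each weight that is positive in $w^*$ is positive in $w_n^*$. On this event, Lemma 1 gives $\zeta_n=\pi(y_n)$. Because $\pi$ is Lipschitz continuous, $\zeta_n=\pi(Y_n)+o_{\mathrm p}(1)\rightsquigarrow\pi(Y)$. Q.E.D.

Let $V_{wn}:=\prod_{t=1}^nw'X_t$ be the terminal wealth of the portfolio $w$. We also recover Corollary 1 of Frahm (2020).

**Corollary 1.** *Under **C1**–**C5**,*

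$$\log\frac{V_{w_n^*n}}{V_{w^*n}}\rightsquigarrow\zeta^{*\prime}Y-\frac12\,\zeta^{*\prime}H\zeta^* .$$

Proof: The left-hand side is $\sum_{t=1}^n\log(1+u_t)$. We have $\sum_tu_t=\zeta_n'Y_n$ and $\sum_tu_t^2=\zeta_n'G_n\zeta_n$. Further, $|\log(1+u)-u+u^2/2|\le|u|^3$ for $|u|\le\frac12$. Thus, if $\delta_n\le\frac12$, the left-hand side differs from $\zeta_n'Y_n-\frac12\zeta_n'G_n\zeta_n$ by at most $\delta_n\,\zeta_n'G_n\zeta_n=o_{\mathrm p}(1)$. Finally, $(\zeta_n,Y_n,G_n)\rightsquigarrow(\zeta^*,Y,H)$ by Theorem 1 and Lemma 2. Q.E.D.

## 5. The Mean-Variance Estimator

Let $R_t:=X_t-\mathbf 1$, $\mu:=\mathbf E(R_1)$, and $\Sigma:=\mathbf E(R_1R_1')$, and let $\mu_n$ and $\Sigma_n$ be the corresponding sample moments. The portfolio $w^\star$ maximizes $w'\mu-\frac12w'\Sigma w$ over $\mathcal S$. The mean-variance estimator $w_n^\star$ is any measurable maximizer of $w'\mu_n-\frac12w'\Sigma_nw$ over $\mathcal S$. We assume the following:

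**D1.** $\mathbf E(\|R_1\|^2)<\infty$ and $\Sigma_n=\Sigma+o_{\mathrm p}(1)$.

**D2.** $\mu-\Sigma w^\star=c\mathbf 1$ for some $c\in\mathbb R$.

**D3.** $W_n:=\sqrt n\,(\mu_n-\mu)-\sqrt n\,(\Sigma_n-\Sigma)w^\star\rightsquigarrow W\sim\mathcal N(\mathbf 0,B)$.

These conditions follow from **B1**, **B4**, **B6**, and the reduction of the asset universe in Section 5.2.2 of Frahm (2020). If the riskless asset is present, its return is zero, so that $c=0$ and our $\Sigma$ and $B$ are his matrices bordered by zeros. The next result thus covers both versions of his Theorem 12.

**Theorem 2.** *Under **C1**, **C3**, and **D1**–**D3**,*

$$\sqrt n\,(w_n^\star-w^\star)\rightsquigarrow\arg\max_{\varsigma\in\mathcal T_{\mathcal S}(w^\star)}\ \varsigma'W-\frac12\,\varsigma'\Sigma\,\varsigma .$$

Proof: If $\mathbf 1'z=0$ and $z\neq\mathbf 0$, then $z'\Sigma z=\mathbf E\big((z'X)^2\big)>0$. Hence, Section 3 applies with $v=w^\star$, $Q=\Sigma$, and some $\lambda>0$. Put $\varsigma_n=\sqrt n\,(w_n^\star-w^\star)$. By **D2**, $\sqrt n\,(\mu_n-\Sigma_nw_n^\star-c\mathbf 1)=W_n-\Sigma_n\varsigma_n$, and so the first-order condition reads

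$$(x-w_n^\star)'(W_n-\Sigma_n\varsigma_n)\le0,\qquad\forall\,x\in\mathcal S .$$

The choice $x=w^\star$ gives $(\lambda-\|\Sigma_n-\Sigma\|)\,\|\varsigma_n\|\le\|W_n\|$, and thus $\varsigma_n=O_{\mathrm p}(1)$. By Lemma 1, $\varsigma_n=\pi\big(W_n+(\Sigma-\Sigma_n)\varsigma_n\big)$ with probability tending to 1. Therefore, $\varsigma_n=\pi(W_n)+o_{\mathrm p}(1)\rightsquigarrow\pi(W)$. Q.E.D.

## 6. Some Remarks on the Proof

### 6.1. Comparison with Other Approaches

The route through Geyer (1994) requires consistency, a uniform stochastic expansion of the criterion, a rate of convergence, and a limit theorem for optimizers over varying sets. In Theorem 1, the exact identity (3) replaces the expansion. Eq. 5 gives consistency and the rate together, and Lemma 1 replaces the limit theorem for optimizers.

The convexity method also avoids a separate consistency proof. However, it still expands the criterion, makes the expansion uniform on compact sets, and then compares the maximizers (Hjort and Pollard, 1993, Lemmas 1 and 2). It would also have to be adapted to our setting. Those lemmas, like the results of Brunel (2025), concern criteria that are finite on an open set, whereas $\log w'X$ may be undefined with positive probability arbitrarily close to $\mathcal S$.

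Our proof involves no convergence of random functions. Besides first-order conditions, its tools are Markov's inequality, dominated convergence, Slutsky's lemma, and the continuous mapping theorem in finite dimensions.

### 6.2. Stochastic Equicontinuity

Frahm's assumption **A9** concerns the remainder

$$r(X_t;w)=\frac{\log w'Z_t-(w-w^*)'Z_t}{\|w-w^*\|}.$$

It requires $n^{-1/2}\sum_{t=1}^n\big(r(X_t;w)-\mathbf E\,r(X;w)\big)$ to be small with high probability for large $n$, uniformly in a small neighborhood of $w^*$. The following example, on which the proofs above do not depend, shows that **C1**–**C5** do not imply this.

Let $X_t=(1,1+\epsilon_t\sigma_t)$, where the $\epsilon_t$ are independent fair signs. The volatility $\sigma_t\in\{\frac14,\frac12\}$ is determined by the sign of a fractional Gaussian noise that is independent of $\{\epsilon_t\}$ and has Hurst index $h\in(\frac12,1)$. By Taqqu (1975), $n^{-h}\sum_{t=1}^n(\sigma_t-\mathbf E\sigma_1)$ has a nondegenerate normal limit. We have $w^*=(1,0)$, $Z_t=X_t$, and, for $w=(1-s,s)$ with $0<s\le1$,

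$$\log w'X_t=\tfrac12\log(1-s^2\sigma_t^2)+\epsilon_t\operatorname{artanh}(s\sigma_t).$$

The first term is a nonconstant affine function of the two-valued variable $\sigma_t$. The partial sums of the second term are $O_{\mathrm p}(\sqrt n)$, and so are those of $(w-w^*)'Z_t=s\epsilon_t\sigma_t$. Hence, **C2** holds, but the sum in **A9** is of exact order $n^{h-1/2}$ for every $w\ne w^*$, so **A9** fails. Conditions **C1**, **C3**, and **C4** are immediate, and **C5** follows from Lindeberg's theorem after conditioning on $\{\sigma_t\}$.

## 7. Conclusion

The first-order condition of the BCRP coincides with that of a quadratic problem. Under **C1**–**C5**, evaluating it at the LOP yields $\sqrt n$-consistency, and the same condition then identifies the scaled estimation error as a Lipschitz function of $Y_n+o_{\mathrm p}(1)$. This proves Frahm's limit theorem, including boundary optima and serial dependence, without stochastic equicontinuity and without the general theory of constrained M-estimation.
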